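# Uniform convergence rates of extrapolated hard thresholding for ℓ₀ regularized strongly convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the extrapolated proximal iterative hard thresholding algorithm (EPIHT) and its line-search version (EPIHT-LS), for minimizing a weighted $\ell_0$ norm plus a strongly convex function with Lipschitz gradient. Their convergence theorem gives a linear rate after an unspecified number of iterations. We give an adaptive step-size rule, within the hypotheses of that theorem, that makes all constants explicit. Let $\Delta$ be a known bound on the initial objective gap, and let the extrapolation weights be arbitrary in $[0,\omega]$ with $\omega<1$. Then the objective is within $\varepsilon\Delta$ of its limit after
$$N=\exp\big(O(\sqrt{\ln(1/\varepsilon)\ln\ln(1/\varepsilon)})\big)$$
iterations, where the implied constant depends only on $\omega$ and the condition number. If $\varepsilon\Delta$ is at most the smallest positive penalty weight, the penalized support is fixed after $N$ iterations, and a linear estimate with factor $e^{-1/N}$ holds from the start. When the condition number is large compared with $(1-\omega)^{-2}$, every admissible parameter choice in either algorithm needs $\exp(\Omega(\sqrt{\ln(1/\varepsilon)}))$ iterations in the worst case.

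**Keywords:** $\ell_0$ regularization; iterative hard thresholding; extrapolation; support identification; linear convergence; iteration complexity.

## 1. Introduction

Image restoration seeks an image $u$ from data $b=Au+\text{noise}$, where the linear operator $A$ loses information. A standard remedy is to require the coefficients of $u$ in a wavelet tight frame to be sparse. This paper asks how many iterations hard thresholding needs to settle on these coefficients.

### 1.1. Wavelet frame models with ℓ₀ regularization

For a tight frame transform $W$, Bao, Dong, Hou, Shen, Zhang and Zhang [1] considered the balanced model
$$\min_x\ \|\lambda\cdot x\|_0+\tfrac12\|AW^\top x-b\|_D^2+\tfrac\mu2\|(I-WW^\top)x\|^2+\tfrac t2\|x\|^2,$$
where $\|\lambda\cdot x\|_0=\sum_i\lambda_i|[x]_i|_0$ is the weighted number of nonzero entries. It is a case of
$$\min_{x\in\mathbb R^n}H(x):=\|\lambda\cdot x\|_0+G(x),\qquad G(x)=F(x)+\tfrac t2\|x\|^2. \tag{1}$$
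Here $t>0$, and $F$ is convex and bounded below with $L$-Lipschitz gradient. They introduced EPIHT and EPIHT-LS and analyzed them with the Kurdyka–Łojasiewicz (KL) property. Their main result [1, Theorems 3.5 and 3.13] is that the iterates converge to a local minimizer $\bar x$, and that $\|x_k-\bar x\|\le C\vartheta^k$ for $k>k_0$, for some $k_0$, $C$ and $\vartheta<1$.

### 1.2. Motivations

The index $k_0$ must come after the last change of support, and [1] does not bound it. Let $\Delta\ge H(x_0)-\inf H$, let $\lambda_{\min}$ be the smallest positive weight, and put $R=\Delta/\lambda_{\min}$. In imaging, $R$ typically grows with the number of pixels.

Convergence of iterative hard thresholding goes back to Blumensath and Davies [2]. The closest quantitative result is due to Lu [3], for the method without extrapolation. He bounded the number of support changes by a multiple of $R$. His iteration bound for strongly convex $G$ grows with that number. It also involves the margin by which minimizers on coordinate subspaces pass or fail the thresholding test.

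Later work on extrapolated methods removed the KL property [4], gave asymptotic rates for the same safeguard [5], allowed weights tending to one [6], and obtained finite length by adding friction [7]. These papers do not give a uniform bound for $k_0$. Identification bounds in convex problems also depend on a margin [8], while margin-free bounds for sparse recovery use restricted isometry assumptions [9].

With a constant step size the margin cannot be dropped. Take $n=1$, no extrapolation, threshold $\theta$, $x_0=2\theta$, and a quadratic $G$ minimized at $(1-\delta)\theta$. The iterates jump to zero only after order $\ln(1/\delta)$ steps, although $R$ stays bounded as $\delta\to0$.

### 1.3. Our contributions

We use the freedom in the step sizes that [1] allows. The extrapolation weights are arbitrary in $[0,\omega]$, and the implied constants below depend only on $L/t$ and $\omega<1$.

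1. We give a rule that reduces the step size finitely many times, using $L$, $t$, $\omega$ and $\Delta$. It reaches $H(x_k)-H(\bar x)\le\varepsilon\Delta$ in $\varepsilon^{-o(1)}$ iterations, uniformly in $n$ and $\lambda$ (Theorem 3.3).
2. With $\varepsilon=1/R$ and $R\ge16$, the same rule gives
$$H(x_k)-H(\bar x)\le\Delta e^{1-k/N}\quad(k\ge0),\qquad N=\exp\big(O(\sqrt{\ln R\,\ln\ln R})\big),$$
and the penalized support is fixed for $k\ge N$. Thus the dependence on $R$ is smaller than any power, and no margin is involved.
3. If $L\ge800t/(1-\omega)^2$, both bounds are optimal up to the factor $\sqrt{\ln\ln}$ in the exponent and constants (Theorem 4.1 and Corollary 4.4). This holds among all admissible parameter choices for both algorithms, even choices made with full knowledge of the problem.

The rule has a price. Its final step size is small, so the limit satisfies the thresholding inequalities only for that step size, and the asymptotic rate may be slower than with a large constant step. In EPIHT-LS the rule prescribes the trial step sizes. Our constants are large, and the results are worst-case statements.

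Three ideas come from elsewhere. Lemma 3.2 is the dyadic argument of Rademacher and Menshov (see [10]). Limiting cascades by using separated improvement thresholds has a precedent in congestion games [11]. Chains that reveal one coordinate per step are standard in lower bounds [12, 13].

### 1.4. Organization

Section 2 describes the algorithms and the step-size rule. Section 3 proves the upper bound, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Proximal iterative hard thresholding methods

### 2.1. Model and algorithms

Throughout, $F$ and $t$ are as in (1), $\lambda\in[0,\infty)^n$ is nonzero, and $\omega\in[0,1)$ is fixed. Put
$$\ell=L+t,\qquad\kappa=\ell/t,\qquad M=1/(1-\omega).$$
The surrogate function is
$$S_\tau(x,y)=\|\lambda\cdot x\|_0+G(y)+\langle\nabla G(y),x-y\rangle+\tfrac\tau2\|x-y\|^2.$$
Its minimizers in $x$ are obtained from $y-\nabla G(y)/\tau$ by keeping the entries of modulus above $\sqrt{2\lambda_i/\tau}$ and setting those below to zero. Ties may be broken arbitrarily.

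**EPIHT Algorithm [1].** Set $x_{-1}=x_0$. For $k=0,1,\dots$:

1. Choose $\omega_k\in[0,\omega]$ and put $y_{k+1}=x_k+\omega_k(x_k-x_{k-1})$. If $H(y_{k+1})>H(x_k)$, replace $y_{k+1}$ by $x_k$.
2. Choose $\sigma_k>0$, put $\tau_k=\ell+\sigma_k$, and take $x_{k+1}\in\arg\min S_{\tau_k}(\cdot,y_{k+1})$.

**EPIHT-LS Algorithm [1].** Fix $\eta\in(0,1)$. In step 2, choose $\sigma_k>0$ and a trial value $\tau_0^k$. Let $\tau_k$ be the first of $\tau_0^k,\tau_0^k/\eta,\tau_0^k/\eta^2,\dots$ for which the computed minimizer satisfies
$$H(x_{k+1})\le S_{\tau_k}(x_{k+1},y_{k+1})-\tfrac{\sigma_k}2\|x_{k+1}-y_{k+1}\|^2. \tag{2}$$

We call a run *admissible* if the $\sigma_k$ and the $\tau_0^k$ stay in a compact subset of $(0,\infty)$. These are the hypotheses of [1], except that we also allow $\omega_k=0$ and $\lambda_i=0$. By the descent lemma, (2) holds whenever $\tau_k\ge\ell+\sigma_k$. Hence every admissible run of either algorithm satisfies (2) and has bounded $\tau_k$.

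For $k\ge1$ write
$$v_k=x_k-x_{k-1},\qquad d_k=x_k-y_k,\qquad g_k=\nabla G(y_k),\qquad r_k=\|d_k\|+\|v_k\|,$$
and let $v_0=0$. With $\beta_k\in\{0,\omega_k\}$ denoting the weight actually used,
$$v_{k+1}=\beta_kv_k+d_{k+1},\qquad y_{k+1}-y_k=d_k+\beta_kv_k. \tag{3}$$

### 2.2. The staircase rule

Fix an integer $K\ge1$, an accuracy $\varepsilon\in(0,1]$, and a positive number $\Delta\ge H(x_0)-\inf H$. When $F\ge0$, one may use $\Delta=H(x_0)$ if this is positive. Let $\Lambda\ge2$ be the smallest power of two with
$$\Lambda\ge2^{18}\kappa M^4K^2(\log_2\Lambda)^2. \tag{4}$$
Since $(\log_2\Lambda)^2\le\sqrt\Lambda$ for $\Lambda\ge2^{16}$, we have $\Lambda\le2(2^{18}\kappa M^4K^2)^2$. Put
$$\tau^{(j)}=2\ell\Lambda^j,\qquad w=\Lambda^6\varepsilon^{-1/K},\qquad\delta_j^2=\frac{\Delta}{\ell\,w^{j+1}}.$$

**Staircase rule.** The run consists of stages $j=0,\dots,K$, and stage $j$ uses $\tau_k=\tau^{(j)}$. A stage $j<K$ ends as soon as it produces an iterate with $r_k\le\delta_j$. Stage $K$ never ends.

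In EPIHT this means $\sigma_k=\tau^{(j)}-\ell$. In EPIHT-LS we take $\sigma_k=\ell$ and $\tau_0^k=\tau^{(j)}$, and the first trial is accepted. Both runs are admissible.

## 3. Convergence analysis

### 3.1. Preliminaries

Let $I(x)=\{i:\lambda_i>0,\ [x]_i=0\}$ and $C_I=\{x:[x]_i=0\text{ for }i\in I\}$. For an index set $\mathcal A$, write $\lambda(\mathcal A)=\sum_{i\in\mathcal A}\lambda_i$. Define
$$h_{k,i}=\lambda_i|[y_k]_i|_0-\lambda_i|[x_k]_i|_0-[g_k]_i[d_k]_i-\tfrac\ell2[d_k]_i^2.$$
If $\tau_{k-1}\ge2\ell$, the safeguard in step 1, the descent lemma and the coordinatewise minimality of $x_k$ give
$$H(x_{k-1})-H(x_k)\ge\sum_ih_{k,i},\qquad h_{k,i}\ge\tfrac{\tau_{k-1}}4[d_k]_i^2. \tag{5}$$

The first lemma recovers the qualitative theorem of [1] without the KL property. Its argument follows [3, 4].

**Lemma 3.1.** *Every admissible run converges to a local minimizer $\bar x$ of $H$, and $H(x_k)\to H(\bar x)$. Let $\bar\tau\ge\max\{\ell,\sup_k\tau_k\}$. There is $p\ge1$ such that $\|v_k\|^2<2\lambda_{\min}/\bar\tau$ for all $k>p$. For any such $p$ and all $k>p$, we have $I(x_k)=I(\bar x)$ and*
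$$\tfrac t2\|x_k-\bar x\|^2\le H(x_k)-H(\bar x)\le(1-t/\bar\tau)^{k-p-1}\big(H(x_{p+1})-H(\bar x)\big).$$

*Proof.* By (2), $H(x_{k+1})\le H(x_k)-\frac{\sigma_k}2\|d_{k+1}\|^2$. Hence $d_k\to0$, and $v_k\to0$ by (3). So $p$ exists.

For $k\ge1$, every nonzero penalized entry of $x_k$ has modulus at least $\sqrt{2\lambda_{\min}/\bar\tau}$. Therefore $I(x_k)=I(y_{k+1})=I(x_p)=:I$ for $k>p$. For these $k$,
$$x_{k+1}=y_{k+1}-\Pi g_{k+1}/\tau_k,$$
where $\Pi$ is the orthogonal projection onto $C_I$. Let $\bar x$ minimize $G$ on $C_I$. By (2) and strong convexity,
$$G(x_{k+1})\le G(y_{k+1})-\frac{\|\Pi g_{k+1}\|^2}{2\bar\tau}\le G(y_{k+1})-\frac t{\bar\tau}\big(G(y_{k+1})-G(\bar x)\big).$$
Also $G(y_{k+1})\le G(x_k)$ and $G(x_k)-G(\bar x)\ge\frac t2\|x_k-\bar x\|^2$. Thus $x_k\to\bar x$ and $I(\bar x)=I$, and the estimates follow.

Near $\bar x$, points of $C_I$ have the same penalty as $\bar x$, and all other points pay at least $\lambda_{\min}$ more. So $\bar x$ is a local minimizer. □

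For a real sequence $z=(z_k)_{k\in\mathbb Z}$ and an integer $T\ge1$, define
$$\|z\|_T=\sup\Big(\sum_{U}\Big(\sum_{k\in U}|z_k|\Big)^2\Big)^{1/2}.$$
The supremum is over families of disjoint intervals $U$, each containing at most $T$ integers. This norm is shift invariant and monotone in $|z|$. It is at most $\sqrt T\|z\|_2$, and it equals $|z_k|$ if $z_k$ is the only nonzero entry. Sequences indexed by $k\ge0$ are extended by zero.

**Lemma 3.2.** *Let $T=2^m$, and let $\{y_k\}_{k\ge0}\subset\mathbb R^n$ satisfy $\|([y_{k+1}-y_k]_i)_k\|_T\le a_i$ for each $i$. Put $g_k=\nabla G(y_k)$ and*
$$o_i=\sup\{|[g_k-g_{k'}]_i|:\ k,k'\ge0,\ |k-k'|\le T\}.$$
*Then $\|o\|\le2(m+1)\ell\|a\|$.*

*Proof.* For $0\le\nu\le m$, let $o_{\nu,i}^2=\sum_{j\ge0}[g_{(j+1)2^\nu}-g_{j2^\nu}]_i^2$. An interval with integer endpoints and length at most $T$ splits into dyadic intervals, at most two of each length $2^\nu$. Hence $o_i\le2\sum_\nu o_{\nu,i}$. For each $\nu$,
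$$\sum_io_{\nu,i}^2\le\ell^2\sum_j\|y_{(j+1)2^\nu}-y_{j2^\nu}\|^2\le\ell^2\|a\|^2.$$
The triangle inequality finishes the proof. □

### 3.2. Global convergence with an explicit rate

We state the main result first.

**Theorem 3.3.** *Under the assumptions of Section 2.1, let $\{x_k\}$ be generated by EPIHT or EPIHT-LS with the staircase rule and arbitrary weights $\omega_k\in[0,\omega]$. Put*
$$N=\Lambda^{2K+7}\varepsilon^{-1/K}.$$
*Then $x_k$ converges to a local minimizer $\bar x$ of $H$, and the following hold.*

*(i) $H(x_k)-H(\bar x)\le\varepsilon\Delta$ for all $k\ge N$.*

*(ii) If $\varepsilon\Delta\le\lambda_{\min}$, then*
$$H(x_k)-H(\bar x)\le\Delta e^{1-k/N}\qquad\text{for all }k\ge0. \tag{6}$$
*In this case, for $k\ge N$ we also have $I(x_k)=I(\bar x)$ and $\|x_k-\bar x\|^2\le(2\Delta/t)e^{1-k/N}$.*

*(iii) If $\varepsilon\le1/16$ and $K=\big\lceil\sqrt{\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1}}\,\big\rceil$, then*
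$$\ln N\le C\sqrt{\ln\varepsilon^{-1}\,\ln\ln\varepsilon^{-1}},$$
*where $C$ depends only on $\kappa$ and $\omega$.*

The main step is the next lemma. At a fixed step size, one support change can cause another, so a small residual says nothing about the remaining decrease of $H$. After the step size is divided by $\Lambda$, the current residual controls the whole remaining decrease.

**Lemma 3.4.** *Consider an admissible run and an index $p\ge1$. Suppose that $\tau_{p-1}=\tau\ge2\ell$ and that $\tau_k=\tau'=\Lambda\tau=2^m\ell$ for all $k\ge p$, where $m$ is an integer and*
$$\Lambda\ge2^{16}\kappa M^4(m+1)^2.$$
*Then $H(x_p)-H(\bar x)\le\tau\tau'^2r_p^2/t^2$.*

*Proof.* Renumber the iterates so that $p=0$; now $v_0$ need not vanish. Put
$$T=2^m,\qquad r=r_0,\qquad\theta_i=\sqrt{2\lambda_i/\tau'},\qquad\xi_i=|[d_0]_i|+|[v_0]_i|.$$
Then $\|\xi\|\le r$.

Let $\mathcal B$ be the set of indices in $I(x_0)$ whose coordinate later becomes nonzero. Let $\mathcal A$ be the set of indices outside $I(x_0)$ with $\lambda_i>0$ whose coordinate later becomes zero. In both cases let $k_i\ge1$ be the first time this happens. Put $\Theta^2=\sum_{i\in\mathcal A}\theta_i^2=2\lambda(\mathcal A)/\tau'$.

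Call the pair $(k_i,i)$ *exceptional* if $i\in\mathcal A$ and $|[d_{k_i}]_i|<2\theta_i$. Define
$$E_i=\frac{\tau'}8\sum_{k\ge1,\ (k,i)\text{ not exceptional}}[d_k]_i^2,\qquad E=\sum_iE_i.$$
These sums are finite by (5).

*Step 1: oscillation of the gradient.* For a fixed $i$, let $z_0=\xi_i$ and $z_k=|[d_k]_i|$ for $k\ge1$. Separating the initial entry and the possible exceptional entry gives
$$\|z\|_T\le\rho_i:=\sqrt{8E_i/\ell}+2\theta_i\mathbf 1_{i\in\mathcal A}+\xi_i. \tag{7}$$
By (3),
$$|[v_k]_i|\le\sum_{j\ge0}\omega^jz_{k-j}. \tag{8}$$
Using (3) again, $\|([y_{k+1}-y_k]_i)_k\|_T\le(1+\omega M)\rho_i=M\rho_i$. Take $o_i$ from Lemma 3.2, and set
$$q_i=o_i+\ell\rho_i+\tau'\xi_i,\qquad P=M(m+1).$$
That lemma yields
$$\|q\|\le3P\ell\|\rho\|+\tau'r. \tag{9}$$

*Step 2: coordinates that enter.* We claim that $\tau'\theta_i\le4q_i$ for $i\in\mathcal B$. Suppose instead that $q_i<\tau'\theta_i/4$. Let $k=k_i$, and assume by symmetry that $[x_k]_i\ge\theta_i$.

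The two previous values of this coordinate vanish, except possibly when $k=1$. In either case $|[y_k]_i|\le\xi_i<\theta_i/4$. Hence $-[g_k]_i=\tau'[d_k]_i>\frac34\tau'\theta_i$. Since $o_i<\tau'\theta_i/4$,
$$-[g_{k'}]_i>\tau'\theta_i/2\qquad(k\le k'\le k+T).$$
Also $[v_k]_i>0$. By induction, the coordinate keeps increasing on this interval, it is never thresholded, and $[d_{k'}]_i>\theta_i/2$. Now (7) gives $q_i\ge\ell\rho_i\ge\ell T\theta_i/2=\tau'\theta_i/2$, a contradiction.

Squaring the claim and summing over $\mathcal B$, we obtain
$$\lambda(\mathcal B)\le8\|q\|^2/\tau'. \tag{10}$$

*Step 3: coordinates that leave.* Let $i\in\mathcal A$. We have $|[g_0]_i|\le\tau'z_0$, and $|[g_k]_i|=\tau'z_k$ for $1\le k<k_i$. We claim that
$$|[g_k]_i|\le q_i\qquad(0\le k\le k_i).$$
For $k\le T$, comparison with $g_0$ gives the bound $o_i+\tau'\xi_i$. For $k>T$, comparison with the average of the $T$ preceding gradients gives $o_i+(\tau'/T)\rho_i=o_i+\ell\rho_i$. This proves the claim. Consequently $z_k\le q_i/\tau'$ for $k<k_i$, and (8) gives $|[v_{k_i-1}]_i|\le Mq_i/\tau'$.

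We now estimate $h_{k,i}$ at $k=k_i$, in three cases.

- If the pair is not exceptional, then $\frac{\tau'}8[d_k]_i^2\ge\lambda_i$. By (5), $h_{k,i}\ge\lambda_i+\frac{\tau'}8[d_k]_i^2$.
- If it is exceptional and $[y_k]_i\ne0$, then $h_{k,i}\ge\lambda_i-2\theta_iq_i-2\ell\theta_i^2\ge\lambda_i-3\theta_iq_i$, because $q_i\ge2\ell\theta_i$.
- If $[y_k]_i=0$, then $\theta_i\le|[x_{k-1}]_i|\le|[v_{k-1}]_i|\le Mq_i/\tau'$. Hence $\lambda_i=\tau'\theta_i^2/2\le M\theta_iq_i$, and $h_{k,i}=0\ge\lambda_i-M\theta_iq_i$.

Sum (5) over all $k\ge1$, using these estimates at the pairs $(k_i,i)$ with $i\in\mathcal A$. The Cauchy–Schwarz inequality gives
$$H(x_0)-H(\bar x)\ge E+\lambda(\mathcal A)-3M\Theta\|q\|. \tag{11}$$

*Step 4: strong convexity.* Put
$$D=\|\bar x-x_0\|,\qquad X=\frac{\|q\|+\tau'r}{\sqrt{\Lambda t}},\qquad\mathcal A_0=\{i\in\mathcal A:[\bar x]_i=0\}.$$
The point $x_0$ was obtained by thresholding with parameter $\tau$. Therefore $\pi=g_0+\tau d_0$ vanishes outside $I(x_0)$, and $|[\pi]_i|\le\sqrt{2\lambda_i\tau}$ on $I(x_0)$. Moreover $\|\nabla G(x_0)-\pi\|\le2\tau r$. Strong convexity and (10) give
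$$G(x_0)-G(\bar x)\le\big(2\tau r+\sqrt{2\tau\lambda(\mathcal B)}\big)D-\tfrac t2D^2\le4\sqrt t\,XD-\tfrac t2D^2\le16X^2-\tfrac t4D^2.$$
The penalty at $x_0$ exceeds that at $\bar x$ by at most $\lambda(\mathcal A_0)$. Thus
$$H(x_0)-H(\bar x)\le16X^2-\tfrac t4D^2+\lambda(\mathcal A_0). \tag{12}$$

*Step 5: combining the estimates.* Let $Z=\frac t4D^2+E+\lambda(\mathcal A\setminus\mathcal A_0)$. For $i\in\mathcal A_0$ we have $[x_0]_i^2\ge2\lambda_i/\tau$, so $\lambda(\mathcal A_0)\le\tau D^2/2$. Hence
$$\lambda(\mathcal A)\le2\tau Z/t,\qquad\Theta\le2\sqrt{Z/(\Lambda t)}. \tag{13}$$
Comparing (11) with (12) gives $Z\le16X^2+6MX\sqrt Z$. It follows that $\sqrt Z\le8MX$.

On the other hand, (7), (13) and $\Lambda\ge16\kappa$ give $\|\rho\|\le4\sqrt{Z/\ell}+r$. Insert this in (9) and use $3P\ell\le\tau'$:
$$X\le12P\sqrt{\kappa/\Lambda}\,\sqrt Z+\frac{3\tau'r}{\sqrt{\Lambda t}}\le\frac38X+\frac{3\tau'r}{\sqrt{\Lambda t}}.$$
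The last step uses $\sqrt\Lambda\ge2^8MP\sqrt\kappa$. Therefore $X\le5\tau'r/\sqrt{\Lambda t}$. Finally, by (12) and (13),
$$H(x_0)-H(\bar x)\le\Big(16+128M^2\frac\tau t\Big)X^2\le\frac{3600M^2}{\Lambda}\cdot\frac{\tau\tau'^2r^2}{t^2}\le\frac{\tau\tau'^2r^2}{t^2}.\qquad\square$$

*Proof of Theorem 3.3.* Convergence follows from Lemma 3.1. Let stage $j$ start at $x_{p_j}$, and let $\Delta_j$ be the total decrease of $H$ during that stage. By (3), (5) and Young's convolution inequality, the iterates produced in stage $j$ satisfy
$$\sum r_k^2\le4M^2\big(\|v_{p_j}\|^2+4\Delta_j/\tau^{(j)}\big). \tag{14}$$
If $j<K$, all of these iterates except the last have $r_k>\delta_j$. For $j=0$ the right side of (14) is at most $8M^2\Delta/\ell$. Hence $p_1\le1+8M^2w\le\Lambda^2w$.

Let $1\le j\le K$. Consider a run that agrees with ours through stage $j$ and then keeps $\tau_k=\tau^{(j)}$ forever. Lemma 3.4 applies to it with $p=p_j$. Indeed, $m+1=2+j\log_2\Lambda\le2K\log_2\Lambda$, so its hypothesis follows from (4). Since $H$ is nonincreasing along that run and $r_{p_j}\le\delta_{j-1}$,
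$$\Delta_j\le\tau^{(j-1)}(\tau^{(j)})^2\delta_{j-1}^2/t^2. \tag{15}$$
Inserting this in (14), we get
$$\sum r_k^2\le\frac{20M^2}\Lambda\Big(\frac{\tau^{(j)}}t\Big)^2\delta_{j-1}^2\le\frac12\Big(\frac{\tau^{(j)}}t\Big)^2\delta_{j-1}^2. \tag{16}$$
Now $\tau^{(j)}/t\le\Lambda^{j+1}$ and $\delta_{j-1}^2=w\delta_j^2$. So a stage $j<K$ has at most $\Lambda^{2j+2}w$ iterations, and
$$p_K+1\le3\Lambda^{2K}w\le N.$$

For the last stage, (15) and (16) show that both $\Delta_K$ and $\tau^{(K)}\sum_{k>p_K}r_k^2$ are at most
$$(\tau^{(K)})^3\delta_{K-1}^2/t^2\le\Lambda^{3K+3}w^{-K}\Delta\le\varepsilon\Delta.$$
This proves (i).

If $\varepsilon\Delta\le\lambda_{\min}$, then $\|v_k\|^2\le\lambda_{\min}/\tau^{(K)}$ for $k>p_K$. Apply Lemma 3.1 with $p=p_K$ and $\bar\tau=\tau^{(K)}\le Nt$. This proves (ii) for $k\ge N$. For $k<N$, (6) follows from $H(x_k)-H(\bar x)\le\Delta$.

For (iii), use $\ln N=(2K+7)\ln\Lambda+K^{-1}\ln\varepsilon^{-1}$ and $\ln\Lambda\le C+4\ln K$. □

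## 4. A lower bound for all admissible parameters

### 4.1. Statement and construction

The next theorem allows the parameters to be chosen in any way, with full knowledge of the problem.

**Theorem 4.1.** *Assume $L\ge800M^2t$. There is a constant $C$, depending only on $L/t$, with the following property. Let $T,B\ge2$ be integers and put $\varepsilon_0=(BT)^{-C\ln B}$. Then there are a problem (1) with positive weights and a starting point such that $\Delta=H(x_0)-\inf H$ satisfies $0<\varepsilon_0\Delta\le\lambda_{\min}$, and*
$$H(x_T)-H(\bar x)\ge\varepsilon_0\Delta$$
*for every admissible run of EPIHT or EPIHT-LS with $\tau_k\le BL$ for $k<T$. If $B=T$, the inequality holds for every admissible run.*

The example is a tree of coordinates. Each moving coordinate prepares chains of smaller coordinates for every range of step sizes. Whichever step sizes follow, one of these chains is set in motion.

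Multiplying $H$ and all parameters $\tau,\sigma$ by one constant leaves the iterates unchanged. So we assume $t=1/2$ and $L\ge400M^2$. Let $c\in(0,0.01]$ be a small absolute constant, fixed below, and let $J$ be the least integer with $(1+c)^J\ge4B$. Put
$$\zeta_j=\tfrac L4(1+c)^j,\qquad\alpha_p=0.3+0.3p/J\qquad(0\le j,p\le J),\qquad s=\frac c{J^4T}.$$
Thus $BL\le\zeta_J\le2BL$.

The tree has a root of generation $0$. Each node of generation less than $J$ has $J^2T$ children. They are arranged in chains of $T$ nodes, one chain for each $(p,j)\in\{0,\dots,J-1\}^2$. A node $i$ of generation $e$ in a chain $(p,j)$ has scale $s_i=s^e$, normalized coordinate $u_i=[x]_i/s_i$, and weight
$$\lambda_i=s_i^2/(2\zeta_j).$$
For the root, take $s_i=1$ and $j=0$. Note that $\sum_is_i^2\le2$.

Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$\psi_p(u)=\psi\Big(\frac{u-\alpha_p}{\alpha_{p+1}-\alpha_p}\Big),\qquad\chi(u)=\psi(10u-1).$$
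Fix also a bounded $C^2$ function $\phi$ with bounded derivative, such that $\phi(u)=u$ on $[0,2]$ and $|\phi''|\le1/8$.

The *load* of the root is $P_i=1$. For a node in a chain $(p,j)$, the load is
$$P_i=\psi_p(u_{\rm parent})\big(1+c\,\chi(u_{\rm predecessor})\big),$$
with $\chi$ replaced by $1$ for the first node of the chain. Define
$$\Psi(x)=\sum_is_i^2P_i\,\phi(u_i).$$

We estimate the derivatives of $\Psi$, with absolute implied constants. In the term of node $i$, the second derivative in $[x]_i$ has modulus at most $(1+c)/8$. The second derivatives involving the parent are $O(J^2s)$, and the remaining ones are $O(c)$. A coordinate occurs only in its own term, its successor's term and the terms of its $J^2T$ children. So each absolute row sum of $\nabla^2\Psi$ is at most $\frac18+O(c)$.

Similarly, the terms of the successor and the children contribute $O(c+J^3Ts^2)=O(c)$ to $s_i^{-1}\partial_i\Psi$. They contribute nothing when $u_i=0$. We fix $c$ so that
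$$\|\nabla^2\Psi\|\le\tfrac12,\qquad|s_i^{-1}\partial_i\Psi-P_i|\le0.01\quad\text{for }0\le u_i\le2. \tag{17}$$

To control the line search, add one more coordinate $z$ with weight $\gamma^2/L$. Here $\gamma=C_1L$ for a large absolute constant $C_1$. Set
$$F=\tfrac14\|x\|^2-\Psi(x)+\tfrac L2z^2-\gamma z.$$
This function is convex and bounded below, and its gradient is $L$-Lipschitz. The starting point has root coordinate $0.1$ and all other coordinates zero. The terms of $H$ involving $z$ have a nonnegative sum, and $|\Psi|$ is bounded by an absolute constant. Hence $H(x_0)$ and $\Delta$ are bounded above by an absolute constant.

### 4.2. Proof of the lower bound

**Lemma 4.2.** *In every admissible run, $z$ stays zero and $\tau_k\ge L/2$.*

*Proof.* Suppose $z$ has been zero so far, so that it is zero at the extrapolated point $y$. Thresholding with parameter $\tau$ gives $z=0$ if $\tau>L/2$, and $z=\gamma/\tau$ if $\tau<L/2$. At equality both values are possible. This settles EPIHT, where $\tau>L$.

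For EPIHT-LS, consider a trial with $\tau\le L/2$ and $z=\gamma/\tau$. Let $d$ be the trial displacement of the tree coordinates. Condition (2) would imply $\frac L2z^2<\frac L4(z^2+\|d\|^2)$, that is, $\|d\|>\gamma/\tau$.

However, $H(y)\le H(x_0)$ bounds $\|y\|$ by an absolute constant. By (17), the tree part $g$ of $\nabla G(y)$ satisfies $\|g\|\le1+\frac32\|y\|$. Therefore $\|d\|\le\|y\|+\|g\|/\tau\le C_1L/\tau$ when $C_1$ is large enough. The trial is rejected. □

We ignore $z$ from now on. For a given node, let $u_k$ and $\tilde u_k$ be its normalized values at $x_k$ and $y_{k+1}$. Loads at step $k$ are evaluated at $y_{k+1}$. The normalized threshold of the node is $(\tau_k\zeta_j)^{-1/2}$.

We say that a node is *born* at the step where it first becomes nonzero. A node that has been zero so far has the value $P_i/\tau_k$ before thresholding. Thus
$$\text{it is born if }P_i>\sqrt{\tau_k/\zeta_j},\quad\text{and it is not born if }P_i<\sqrt{\tau_k/\zeta_j}. \tag{23a}$$
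Call the root *regular*. Call another node regular if its parent is regular and it is born with load greater than $1$.

**Lemma 4.3.** *For a regular node, $\min\{\tilde u_k,0.9\}$ is nondecreasing in $k$. Once the node is nonzero it stays nonzero, and*
$$u_{k+1}=\tilde u_k+e_k,\qquad e_k=(f_k-\tilde u_k)/\tau_k,\qquad f_k\in[0.95,1.05],\qquad0\le\tilde u_k\le2.$$
*If $1\le k\le k'$ and $u_k\ne0$, then*
$$\tilde u_{k'}\le\tilde u_{k-1}+0.02+M\sum_{l=k}^{k'-1}e_l^+. \tag{18}$$

*Proof.* We use induction on the generation, and then on $k$. At the birth of a regular node other than the root, $\psi_p(u_{\rm parent})>1/(1+c)$. This persists by the monotonicity already proved for the parent. So the load stays in $[1/(1+c),1+c]$.

By (17), the stated recursion holds as long as $0\le\tilde u_k\le2$ and the node is not thresholded. During this time $|e_k|\le4/L\le0.01$ and $|u_k-u_{k-1}|\le4M/L$. Put
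$$U_k^\pm=u_k\pm(M-1)(u_k-u_{k-1})^\pm,$$
where $a^\pm=\max\{\pm a,0\}$. Since $M\omega=M-1$ and $4M^2/L\le0.01$, we have
$$U_k^-\le\tilde u_k\le U_k^+,\qquad|U_k^\pm-u_k|\le0.01,$$
$$U_{k+1}^+\le U_k^++Me_k^+,\qquad U_{k+1}^-\ge U_k^--Me_k^-.$$

If $e_k>0$, then $u_{k+1}\le1.05$. Otherwise $U^+_{k+1}\le U_k^+$. Hence $U_k^+\le1.06$ throughout.

Until the first negative $e_k$, we have $u_k\le\tilde u_k\le u_{k+1}$. Whenever $e_k<0$, both $\tilde u_k$ and $u_{k+1}$ are at least $0.95$. Hence $U_k^-\ge0.94$ at all times after the first negative $e_k$. This proves the monotonicity and the bounds on $\tilde u_k$.

It remains to exclude thresholding. By (23a), the value at birth is $P_i/\tau_k\ge1/(P_i\zeta_j)\ge1/(2\zeta_j)$. The initial value of the root also exceeds $1/(2\zeta_0)$. If $\tilde u_k\le0.4$ at a later step, then
$$\tilde u_k+e_k>\frac1{2\zeta_j}+\frac1{2\tau_k}\ge(\tau_k\zeta_j)^{-1/2}.$$
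If $\tilde u_k>0.4$, then $\tilde u_k+e_k>0.4$, while the threshold is below $3/L$. So the node is kept.

Finally, (18) follows by summing the inequality for $U^+$, since $U_k^+\le u_k+0.01\le\tilde u_{k-1}+0.02$. □

*Proof of Theorem 4.1.* Define the *level* of step $k$ as the largest $j\le J$ with $\tau_k>\zeta_j$. Levels are nonnegative by Lemma 4.2. Call a regular node *late* if $u_T\ne0$ and $\tilde u_k<0.8$ for all $k<T$. We first show that a late node exists.

Suppose there is none. We construct, for $e=0,1,2,\dots$, a regular node of generation $e$ and a time $n_e\le T$ such that:

- (a) the node is nonzero at $x_{n_e}$;
- (b) $\tilde u_k<0.3$ for $k<n_e$;
- (c) all steps in $[n_e,T)$ have level at least $e$.

The root with $n_0=0$ starts the induction.

Given such a node, let $m_p$ be the first step at which $\tilde u_k\ge\alpha_p$. The node is not late, so
$$n_e\le m_0\le\dots\le m_J<T.$$
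Some step in $[m_J,T)$ has level less than $J$. This is clear if $\tau_k\le BL$ for $k<T$. If $B=T$ and all these steps had level $J$, then (18) would give
$$\tilde u_k<0.6+0.02+MT\cdot\frac2{TL}<0.8\qquad(m_J\le k<T),$$
and the node would be late. In particular $e<J$ by (c), so the node has children.

For $p=0,\dots,J$, consider the smallest level occurring in $[m_p,T)$. These $J+1$ numbers are nondecreasing and lie in $\{e,\dots,J-1\}$. Two consecutive ones, say for $p$ and $p+1$, therefore have a common value $j$.

Consider the chain $(p,j)$ of children. Before step $m_p$ its loads vanish, so its nodes remain zero. During $[m_p,T)$ we have $\tau_k>\zeta_j$, so by (23a) a birth requires a load greater than $1$. The nodes born in this period are therefore regular. Except for the first node of the chain, such a load requires a predecessor with $\tilde u_k>0.1$. Hence the nodes are born in order, at most one per step.

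Let $k^*$ be the last step of level $j$ in $[m_{p+1},T)$. Let $\nu<T$ be the number of nonzero nodes of the chain at $x_{k^*}$. At step $k^*$ we have $\psi_p(u_{\rm parent})=1$ and $\tau_{k^*}\le(1+c)\zeta_j$. There are two cases.

- If $\nu\ge1$ and node $\nu$ has $\tilde u_{k^*}<0.2$, select node $\nu$.
- Otherwise node $\nu+1$ has load $1+c>\sqrt{1+c}$, so it is born at step $k^*$. Select it.

The selected node satisfies (a) and (b) with $n_{e+1}=k^*+1$. All later steps before $T$ have level at least $j+1\ge e+1$, which is (c). The induction therefore never stops, although it forces $e<J$. This contradiction shows that a late node $i$ exists.

By Lemma 3.1, $d_k\to0$. As $\tau_k$ is bounded, this node has $f_k-\tilde u_k\to0$. So there is a first $k'\ge T$ with $\tilde u_{k'}\ge0.9$. For $T\le k<k'$ we have $\tau_ke_k\ge0.05$, and (18) gives
$$M\sum_{k=T}^{k'-1}e_k\ge0.08.$$
On the tree coordinates $\nabla G$ is $\frac32$-Lipschitz, so (5) holds with $\ell$ replaced by $\frac32$. Therefore
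$$H(x_T)-H(\bar x)\ge\frac{s_i^2}4\sum_{k=T}^{k'-1}\tau_ke_k^2\ge\frac{s^{2J}}{1000M}.$$
We also have $\lambda_{\min}\ge s^{2J}/(4BL)$. Since $J=O(\ln B)$, $M^2\le L$ and $\Delta=O(1)$, both assertions follow. □

**Corollary 4.4.** *Fix $L,t,\omega$ with $L\ge800M^2t$, and consider all problems (1), in all dimensions and with all starting points. Write $\Delta=H(x_0)-\inf H$.*

*Let $T(\varepsilon)$ be the least $T$ such that every problem has an admissible run with $H(x_T)-H(\bar x)\le\varepsilon\Delta$. Let $N(R)$ be the infimum of those $N$ for which every problem with $\Delta\le R\lambda_{\min}$ has an admissible run satisfying (6). There are constants $c_1,c_2>0$, depending only on $L/t$ and $\omega$, such that for all large $R$ both $\ln T(1/R)$ and $\ln N(R)$ lie in*
$$\big[\,c_1\sqrt{\ln R},\ \ c_2\sqrt{\ln R\,\ln\ln R}\,\big].$$

*Proof.* The upper bounds are Theorem 3.3 with $\varepsilon=1/R$. For the lower bounds, apply Theorem 4.1 with
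$$B=T=\big\lfloor\exp\sqrt{\ln R/(4C)}\big\rfloor.$$
Then $\varepsilon_0>1/R$, so $T(1/R)>T$. The example satisfies $\Delta\le R\lambda_{\min}$. If (6) holds for one of its runs, then $e^{1-T/N}\ge1/R$, so $N\ge T/(1+\ln R)$. □

## 5. Conclusions and perspectives

For strongly convex $G$ with Lipschitz gradient, a staircase of step sizes makes the asymptotic theorem of [1] explicit and uniform. The support identification time and the linear rate are then controlled by a quantity that grows more slowly than any power of $\Delta/\lambda_{\min}$, with no nondegeneracy assumption.

When $L\ge800M^2t$, no admissible choice gives a linear estimate that is uniform over all problems. In the same regime, Theorem 4.1 with fixed $B$ shows that if the step sizes stay above a fixed multiple of $1/L$, the uniform rate is at best polynomial.

Two questions remain open. The factor $\sqrt{\ln\ln R}$ between our bounds comes from Lemma 3.2, and we do not know whether it is necessary. Also, the example in Section 4 is not quadratic, so better bounds may hold for the balanced wavelet frame model itself.

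## References

[1] C. Bao, B. Dong, L. Hou, Z. Shen, X. Zhang and X. Zhang. Image restoration by minimizing zero norm of wavelet frame coefficients. *Inverse Problems*, 32:115004, 2016.

[2] T. Blumensath and M. E. Davies. Iterative thresholding for sparse approximations. *Journal of Fourier Analysis and Applications*, 14:629–654, 2008.

[3] Z. Lu. Iterative hard thresholding methods for $\ell_0$ regularized convex cone programming. *Mathematical Programming*, 147:125–154, 2014.

[4] X. Zhang and X. Zhang. An accelerated proximal iterative hard thresholding method for $\ell_0$ minimization. arXiv:1709.01668, 2017.

[5] Q. Li, Y. Zhou, Y. Liang and P. K. Varshney. Convergence analysis of proximal gradient with momentum for nonconvex optimization. In *International Conference on Machine Learning*, 2017.

[6] F. Wu, W. Bian and X. Xue. Smoothing fast iterative hard thresholding algorithm for $\ell_0$ regularized nonsmooth convex regression problem. arXiv:2104.13107, 2021.

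[7] F. Wu, J. Wei and W. Bian. Extrapolated hard thresholding algorithms with finite length for composite $\ell_0$ penalized problems. arXiv:2501.08719, 2025.

[8] J. Nutini, M. Schmidt and W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optimization Letters*, 13:645–655, 2019.

[9] J.-L. Bouchot, S. Foucart and P. Hitczenko. Hard thresholding pursuit algorithms: number of iterations. *Applied and Computational Harmonic Analysis*, 41:412–435, 2016.

[10] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.

[11] I. Caragiannis, A. Fanelli, N. Gravin and A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. In *IEEE Symposium on Foundations of Computer Science*, 2011.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.
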